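# The Worst-Case Data Size for Removing Deceptive Patterns: Optimal Bounds and the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A pattern of Boolean variables is regarded as good if it is frequent among true examples and infrequent among false ones, but in a small data set this can happen by chance. Haraguchi, Yagiura, Boros and Ibaraki proved that such deceptive patterns disappear with $O(n\log n)$ examples of $n$ variables, under pointwise bounds on the two distributions, and asked for tighter estimates. We determine the worst-case data size in their model. We first give explicit bounds that are optimal up to absolute constant factors. The needed number of true examples is logarithmic in $n$ and does not grow with the concentration of their distribution. We then find the exact exponent of the largest expected number of good patterns, together with a domain that attains it. For bounded densities, this yields a necessary and sufficient condition for the patterns to disappear, and the leading constant of the threshold.

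**key words:** *frequent/infrequent patterns, sample complexity, hypercontractivity, probabilistic analysis*

## 1. Introduction

### 1.1 Background

Pattern mining examines exponentially many candidates on a single data set. Some candidates may then separate the true examples from the false ones although they say nothing about the source of the data. When examples are costly, we want to know how many are needed to suppress them.

Haraguchi, Yagiura, Boros and Ibaraki [7] measured this effect by the expected number of good patterns. Their main theorem gives data sizes at which this expectation is small. For random data with 13 variables it asks for about 12,000 examples, whereas their direct computation shows that about 230 suffice. They left tighter estimates as an open problem. In this paper we give upper bounds and matching lower bounds.

### 1.2 Preliminaries

We use the model of [7]. Let $\mathbf B=\{0,1\}$. A *literal* is a condition $x_i=b$ on $x\in\mathbf B^n$. A *pattern* $r$ is a nonempty set of literals on distinct variables, and $|r|$ is its *level*. It *appears* in $x$ if $x$ satisfies all its literals. For a function $f$ on $\mathbf B^n$ and any set $S$ of literals, $f(S)$ denotes the sum of $f(x)$ over all $x$ satisfying $S$.

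A *domain* $D$ specifies distributions $P_1$ and $P_0$ on $\mathbf B^n$. An $(m_1,m_0)$-*data set* consists of $m_1\ge1$ true examples drawn from $P_1$ and $m_0\ge1$ false examples drawn from $P_0$, all independently. Let $a_1\in(0,1]$ and $a_0\in[0,1]$. An $(a_1,a_0)$-*pattern* is a pattern that appears in at least $a_1m_1$ true examples and at most $a_0m_0$ false examples.

For a binomial variable $Z$ with parameters $m$ and $c$, put $b_+(m,a,c)=\Pr(Z\ge am)$ and $b_-(m,a,c)=\Pr(Z\le am)$. The expected number of $(a_1,a_0)$-patterns is

$$E_D=\sum_r b_+(m_1,a_1,P_1(r))\,b_-(m_0,a_0,P_0(r)).\tag{1}$$

The following is Assumption 2 of [7].

**Assumption 1:** $P_1(x)\le p$ and $P_0(x)\ge q$ for all $x$, where $0<q\le2^{-n}\le p\le1$.

Let $E^*$ be the supremum of $E_D$ over these domains, and put

$$d=\log_2(2^np)\in[0,n],\qquad \kappa=q/p,\qquad h=\log_2(1/a_1).$$

The *random domain*, in which both distributions are uniform, is the case $d=0$, $\kappa=1$. A pattern $r$ of level $k$ satisfies

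$$P_1(r)\le2^{d-k},\qquad P_0(r)\ge\kappa2^{d-k}.\tag{2}$$

Note that $\kappa2^{d-k}\le1/2$ for all $k\ge1$.

### 1.3 Description of Problems

We ask for which $m_1$ and $m_0$ we have $E^*\le\varepsilon$, where $\varepsilon\in(0,1]$. In our notation, Theorem 6 of [7] states the following. If $a_1/e^2\le\mu<a_1$ and $a_0<\nu\le\kappa\mu$, then it suffices that

$$m_1\ge\frac{n\ln(2n)+\ln(n/\varepsilon)}{\min\{a_1,\,2(a_1-\mu)^2\}},\qquad
m_0\ge\frac{(d+\log_2(\kappa/\nu))\ln(2n)+\ln(n/\varepsilon)}{2(\nu-a_0)^2}.\tag{3}$$

We improve this in three respects.

- **Optimal order.** Theorem 5 replaces (3) by explicit bounds, and also covers domains that have genuine good patterns. For $a_0\le\kappa a_1/2$ and $h\ge4$ at most a small multiple of $n$, it gives
$$m_1=O\Big(\frac{W}{a_1}\Big),\quad m_0=O\Big(\frac{W}{\kappa a_1}\Big),\quad\text{where } W=h\ln\frac nh+\ln\frac1\varepsilon .\tag{4}$$
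The constants are absolute, and $W$ does not involve $d$. Both bounds are optimal (Corollary 1).
- **Exact exponent.** Theorem 6 determines $E^*$ up to a factor $n^{o(1)}$ at the critical scale, where $m_1$ and $\kappa m_0$ are of order $\ln n$. Here $d$ may be as large as $n/2$.
- **Exact threshold.** For fixed $d$ and $\kappa$, Corollary 2 replaces the requirement $a_0<\kappa a_1$ of (3) by a necessary and sufficient condition. The needed data size is then $(C^*+o(1))\ln n$, with an explicit $C^*$.

Section 2 reviews earlier work. We prove lower bounds in Sect. 3 and the matching upper bounds in Sect. 4, and conclude in Sect. 5.

## 2. Related Works

Sample sizes for frequent itemset mining have been bounded by union bounds [16], by transaction length [4], and by VC dimension [13], [14]. In our setting, both the transaction length and the VC dimension of the class of all patterns are of order $n$. Bounds based on Rademacher averages or resampling [11], [12] adapt to the observed data, but do not identify the worst case under Assumption 1. For particular random models, Lhote et al. [9] studied the average number of frequent patterns, and Sun and Nobel [15] studied the largest all-ones submatrices.

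There is also an elementary improvement of (3) if we bound only the probability that a good pattern exists. Subpatterns of a frequent pattern are frequent, so the union bound can be stopped at level $d+h+O(1)$. This gives (4) with $(d+h)\ln n$ in place of $h\ln(n/h)$. It does not control the long patterns in (1), and it loses a factor of about $1+d/h$. The main work below is to remove this loss and to find the leading constant.

Gopalan, Levin and Wieder [6] used hypercontractivity to count minimal skewed subcubes under a bound on $\max_xP(x)$. For fixed skew parameters, their bound at level $k$ is $k^{O(k)}O(d+1)^k$. They also used the uniform distribution on a subcube to obtain many skewed subcubes, and our extremal domain is a variant of that example. We need to count all heavy patterns of level near $d$, with a bound polynomial in $n$ even for large $d$.

Two of our techniques are borrowed. Theorem 3 is a hypercontractive inequality of the type studied for erasure channels [2], [10]. We prove a form that is nearly tight on subcubes, by the classical method of a two-point inequality followed by induction [3]. The proof of Theorem 4 passes to a spread subfamily, as in the work of Alweiss et al. [1] on sunflowers.

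## 3. Lower Bounds on the Needed Data Size

### 3.1 Binomial Tails

Let $K(a,c)=a\ln\frac ac+(1-a)\ln\frac{1-a}{1-c}$, with the usual conventions at the endpoints, and put

$$I_+(a,c)=K(\max\{a,c\},c),\qquad I_-(a,c)=K(\min\{a,c\},c).$$

**Theorem 1:** (Chernoff [5], Hoeffding [8]) We have $b_+(m,a,c)\le e^{-mI_+(a,c)}$ and $b_-(m,a,c)\le e^{-mI_-(a,c)}$.

We will use

$$\frac{\partial K}{\partial c}=\frac{c-a}{c(1-c)},\qquad K(a,c)\ge\frac{(a-c)^2}{2\max\{a,c\}},\tag{5}$$

where the inequality follows by integrating the identity. Thus $I_+$ is nonincreasing in $c$, with slope at least $-1/c$, and $I_-$ is nondecreasing in $c$. Since the binary entropy is at most $\ln2$, the definitions and (5) also give

$$a\ln\frac1c-\ln2\le I_+(a,c)\le a\ln\frac1c,\tag{6}$$

$$c/2-a\le I_-(a,c)\le2c\qquad(c\le1/2).\tag{7}$$

As $m_0$ may be exponential in $n$, we need a converse of Theorem 1 whose loss for $b_-$ depends only on $mc$.

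**Lemma 1:** For $0<c\le1$ and for $0<c\le1/2$, respectively,

$$b_+(m,a,c)\ge\frac{c\,e^{-mI_+(a,c)}}{17m^2},\qquad b_-(m,a,c)\ge\frac{e^{-mI_-(a,c)}}{6(1+2mc)^2}.$$

**Proof:** We may assume $c<1$. Put $\varphi(y)=mK(y/m,c)$, so that $\varphi'(y)=\ln\frac{y(1-c)}{(m-y)c}$. An integer $z\in[0,m]$ is a mode of the binomial distribution with parameters $m$ and $z/m$. By Markov's inequality, that distribution has mass at least $1/2$ on $\{0,\dots,2z\}$. Changing its parameter to $c$ gives

$$\Pr(Z=z)\ge e^{-\varphi(z)}/(4z+2).$$

For $b_+$, take $z=\lceil m\max\{a,c\}\rceil$. Since $\varphi'(y)\le\ln\frac mc+\ln\frac1{m-y}$, rounding increases $\varphi$ by at most $\ln(m/c)+1$. Also $4z+2\le6m$.

For $b_-$, take $z=\lfloor m\min\{a,c\}\rfloor$. Since $-\varphi'(y)\le\ln(1+2mc)+\ln\frac1y$, rounding increases $\varphi$ by at most $\ln(1+2mc)+1$. Also $4z+2\le2(1+2mc)$. □

### 3.2 An Extremal Domain

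Let $d\le n/2$ and $g=\lfloor d\rfloor$. We define a domain $D^*$. Under $P_1$, the variables are independent and of three kinds:

- the *fixed* variables $x_1,\dots,x_g$ equal 1;
- the *biased* variable $x_{g+1}$ equals 1 with probability $2^{d-g-1}\in[1/2,1)$;
- the remaining *free* variables are uniform.

The distribution $P_0$ gives mass $q$ to each nonzero vector and the remaining mass to the zero vector. Then Assumption 1 holds. In this subsection we use only patterns whose literals have the form $x_i=1$. Such a pattern of level $k$ has $P_0(r)=\kappa2^{d-k}$.

**Theorem 2:** There is an absolute constant $C_0$ with the following property. Suppose that $d\le n/2$, $4\le h\le n/C_0$ and $E_{D^*}\le\varepsilon$. Then $m_0\ge W/(64\kappa a_1)$. If also $a_0\ge\kappa a_1/4$, then $m_1\ge W/(24a_1)$.

**Proof:** Consider the patterns made of all fixed variables and $j$ free variables, where $h/2\le j\le3h$. They have $P_1(r)=2^{-j}$ and $P_0(r)\le2\kappa2^{-j}$. If $C_0$ is large, their number is

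$$\binom{n-g-1}{j}\ge\Big(\frac n{9h}\Big)^{h/2}\ge1088\,a_1^{-3}\Big(\frac nh\Big)^{h/4}.$$

First take $j=\lfloor h\rfloor-1$, so that $2a_1\le P_1(r)<4a_1$. A frequency is at most 1, so $b_+\ge P_1(r)-a_1\ge a_1$. Moreover $b_-\ge(1-P_0(r))^{m_0}\ge e^{-16\kappa a_1m_0}$. Hence $\varepsilon\ge(n/h)^{h/4}e^{-16\kappa a_1m_0}$, which gives the first claim.

Next take $j=\lceil h\rceil+4$, so that $a_1/32<P_1(r)\le a_1/16$. Then $P_0(r)\le a_0/2$, and $b_-\ge1/2$ by Markov's inequality. We have $I_+(a_1,P_1(r))\le a_1\ln32\le4a_1$ and $m_1^{-2}\ge a_1^2e^{-2a_1m_1}$. Lemma 1 therefore gives $b_+\ge a_1^3e^{-6a_1m_1}/544$. Hence $\varepsilon\ge(n/h)^{h/4}e^{-6a_1m_1}$. □

The class of domains grows with $p$. For $d>n/2$, Theorem 2 applied with $p=2^{-n/2}$ shows that exponentially many false examples are needed.

To obtain exact constants, we must also allow patterns to omit fixed variables. For integers $k\ge1$ and $i,j\ge0$, define

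$$\pi(k,i,j)=\min\{2^{-j},\,2^{d-k-i}\},$$

$$\Psi(k,i,j)=i\ln(d+1)+j\ln n-m_1I_+\big(a_1,\pi(k,i,j)\big)-m_0I_-\big(a_0,\kappa2^{d-k}\big).\tag{8}$$

**Lemma 2:** Fix $C,T\ge1$. Suppose that $d\le n/2$, that $m_1$ and $\kappa m_0$ are at most $C\ln n$, and that $i$, $j$ and $|k-d|$ are at most $T$. Then, as $n\to\infty$,

$$\ln E_{D^*}\ge\Psi(k,i,j)-O(\ln\ln n),$$

with a constant depending only on $C$ and $T$.

**Proof:** Let $i'=\min\{i,g\}$, and choose any $g-i'$ fixed variables. There are $\binom g{i'}=\Omega((d+1)^i)$ choices; when $g<i$, both sides are of constant order. We complete the pattern as follows.

- If $k+i-j\le g$, add any $j$ free variables. Then $P_1(r)=2^{-j}$.
- Otherwise, add the biased variable and any $k+i-g-1$ free variables. This number lies between $j$ and $2T$, and $P_1(r)=2^{d-k-i}$.

In either case we obtain $\Omega((d+1)^in^j)$ patterns of level at least $k$. They satisfy $P_1(r)\ge\pi(k,i,j)\ge2^{-2T}$ and $P_0(r)\le\kappa2^{d-k}$. By monotonicity of $b_\pm$ in $c$, we may apply Lemma 1 at $\pi(k,i,j)$ and at $\kappa2^{d-k}$. Since $m_1$ and $m_0\kappa2^{d-k}$ are $O(\ln n)$, the loss is a factor $O(\ln^4n)$. □

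## 4. Upper Bounds on the Needed Data Size

### 4.1 Preliminaries

There are $2^k\binom nk$ patterns of level $k$, and the relevant levels are near $d$. The bound (2) on $P_1(r)$ can be tight for any one of these patterns, but not for many at once. We prove two statements to this effect. The first bounds a weighted moment over all levels.

**Theorem 3:** Let $8\le L\le\Lambda$, $\lambda=L-2$ and $s=\log_2(L\Lambda)$. Every distribution $P$ on $\mathbf B^n$ with $P(x)\le2^{d-n}$ for all $x$ satisfies

$$\sum_r\lambda^{|r|-d}P(r)^s\le\exp\Big(\frac{2n}\Lambda+\frac{2d}\lambda\Big).\tag{9}$$

**Proof:** For $t\ge3$ and $0\le w\le1$,

$$(1+w)^t+(1-w)^t\le2+(2^t-2)w^2.\tag{10}$$

Indeed, let $\chi(w)$ be the left side minus 2. Then $\chi(w)=w^2\int_0^1(1-z)\chi''(zw)\,dz$. Convexity of $y^{t-2}$ shows that $\chi''$ is nondecreasing on $[0,1]$, so $\chi(w)\le w^2\chi(1)$.

Put $\ell=\log_2L$, $\sigma=\log_2\Lambda$, $\xi=s/\sigma$ and $\Gamma=L(1+2/\Lambda)$. We claim that, for real $x,y\ge0$,

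$$(x+y)^s+\lambda(x^s+y^s)\le\Gamma(x^\xi+y^\xi)^\sigma.\tag{11}$$

By homogeneity and symmetry, assume that $A=x^\xi=(1+\theta)/2$ and $B=y^\xi=(1-\theta)/2$ with $0\le\theta\le1$. Let $w=\sqrt{1-\theta^2}$ and $\tau=2\ell/s\in(0,1]$. Since $1/\xi=\tau/2+(1-\tau)$, Hölder's inequality gives

$$x+y\le(\sqrt A+\sqrt B)^\tau(A+B)^{1-\tau}=(1+w)^{\tau/2}.$$

Applying (10) with $t=\ell$ and with $t=\sigma$, we get

$$(x+y)^s\le(1+w)^\ell\le2+\lambda w^2,\qquad x^s+y^s=A^\sigma+B^\sigma\le2/\Lambda+\theta^2.$$

As $w^2+\theta^2=1$, the left side of (11) is at most $2+\lambda+2\lambda/\Lambda\le\Gamma$. This proves (11).

Now define the norm $\|f\|=(\sum_r\lambda^{|r|}|f(r)|^s)^{1/s}$, where the sum includes the empty set of literals. We show by induction on $n$ that every $f\ge0$ satisfies

$$\|f\|^s\le\Gamma^n\Big(\sum_xf(x)^\xi\Big)^\sigma.\tag{12}$$

For $n=0$ this is an equality. For $n\ge1$, let $f_0$ and $f_1$ be the restrictions of $f$ to $x_n=0$ and $x_n=1$. Split the patterns according to their literal on $x_n$, if any. The triangle inequality and (11) give

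$$\|f\|^s=\|f_0+f_1\|^s+\lambda\big(\|f_0\|^s+\|f_1\|^s\big)\le\Gamma\big(\|f_0\|^\xi+\|f_1\|^\xi\big)^\sigma.$$

By induction, $\|f_b\|^\xi\le\Gamma^{(n-1)/\sigma}\sum_xf_b(x)^\xi$ for $b=0,1$, and (12) follows.

Finally, $(\sum_xP(x)^\xi)^\sigma\le2^{(d-n)(\xi-1)\sigma}=L^{d-n}$. Hence the left side of (9) is at most

$$\lambda^{-d}\Gamma^nL^{d-n}=(1+2/\Lambda)^n(1+2/\lambda)^d,$$

which implies (9). □

The second statement concerns patterns of constant probability. It shows that no distribution has essentially more of them than the families counted in Lemma 2.

**Theorem 4:** For $T\ge1$ and $0<\gamma<1$, there is a constant $C(T,\gamma)$ with the following property. Let $P$ be a distribution with $P(x)\le2^{d-n}$ for all $x$, and let $|k-d|\le T$ and $c\ge\gamma$. Let $\mathcal F$ be a nonempty family of patterns of level $k$, each with $P(r)\ge c$. Then there are integers $i,j\ge0$ such that

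$$|\mathcal F|\le C(T,\gamma)\,(d+1)^in^j\qquad\text{and}\qquad c\le\pi(k,i,j)+\gamma.$$

**Proof:** *Step 1: many members are close to one pattern.* Let $\phi(x)$ be the fraction of members of $\mathcal F$ that appear in $x$. The average of $P(r\cup r')$ over $r,r'\in\mathcal F$ is $\sum_xP(x)\phi(x)^2\ge\gamma^2$. Hence there is $r_0\in\mathcal F$ such that at least $\gamma^2|\mathcal F|/2$ members $r$ satisfy $P(r\cup r_0)\ge\gamma^2/2$.

For these $r$, the set $r\cup r_0$ contains no contradictory literals, and it has size at most $d+\log_2(2/\gamma^2)$. Thus the symmetric difference satisfies

$$|r\triangle r_0|=2(|r\cup r_0|-k)\le w:=2\lceil T+\log_2(2/\gamma^2)\rceil.$$

Let $\mathcal G$ consist of those sets $r\triangle r_0$ that have the most common size. Then $|\mathcal F|\le2(w+1)\gamma^{-2}|\mathcal G|$.

*Step 2: a spread subfamily.* Choose $Q\ge1$ so that $1/Q+2^{T+w}\sqrt{2w/Q}\le\gamma$. Let $S$ be a set of literals maximizing $Q^{|S|}\,|\{G\in\mathcal G:G\supseteq S\}|$, and put

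$$\mathcal H=\{G\setminus S:G\in\mathcal G,\ G\supseteq S\},\qquad r_1=r_0\triangle S.$$

By maximality, $|\mathcal G|\le Q^w|\mathcal H|$, and each literal lies in at most $|\mathcal H|/Q$ members of $\mathcal H$.

For $H\in\mathcal H$, the pattern $r=r_1\triangle H$ belongs to $\mathcal F$. The set $r_1\cup H$ is contained in $r\cup r_0$, so it has no contradictory literals. Put $i=|H\cap r_1|$ and $j=|H\setminus r_1|$. These numbers do not depend on $H$, because $i+j=|H|$ and $j-i=k-|r_1|$ do not. We have $i+j\le w$, $\big||r_1|-d\big|\le T+w$ and $|\mathcal H|\le(d+T+w)^i(2n)^j$. This proves the bound on $|\mathcal F|$.

*Step 3: the bound on $c$.* Draw $H$ uniformly from $\mathcal H$. If $x$ satisfies $r_1\triangle H$ but not $r_1\cup H$, then $x$ violates a literal of $r_1$, and the first such literal belongs to $H$. For each fixed $x$, this has probability at most $1/Q$. Therefore

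$$c\le\mathbb E_H\,P(r_1\cup H)+1/Q.\tag{13}$$

Since $|r_1\cup H|=k+i$, we obtain $c\le2^{d-k-i}+\gamma$.

Let $V$ be the set of vectors satisfying $r_1$. For $x\in V$, let $\psi(x)$ be the probability over $H$ that $x$ satisfies $H\setminus r_1$. Under the uniform distribution on $V$, the mean of $\psi$ is $2^{-j}$. Its variance is at most the probability that two independent copies of $H\setminus r_1$ share a variable, which is at most $2w/Q$. Also $P(x)\le2^{T+w}/|V|$. The Cauchy–Schwarz inequality now gives

$$\mathbb E_H\,P(r_1\cup H)=\sum_{x\in V}P(x)\psi(x)\le2^{-j}+2^{T+w}\sqrt{2w/Q}.$$

Together with (13), this yields $c\le2^{-j}+\gamma$. □

### 4.2 Explicit Bounds on $m_1$ and $m_0$

Let $0<\mu<a_1$ and $a_0<\nu<1$. We call an $(a_1,a_0)$-pattern $r$ *$(\mu,\nu)$-deceptive* if $P_1(r)\le\mu$ or $P_0(r)\ge\nu$.

**Theorem 5:** Let $D$ satisfy Assumption 1, and put

$$\bar h=\log_2\frac1\mu+\max\Big\{0,\log_2\frac\nu{\kappa\mu}\Big\},\qquad N=11+\frac{2(n+d)}{\bar h},\qquad \overline W=\bar h\ln(eN)+\ln\frac1\varepsilon.$$

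Suppose that

$$m_1\ge\max\Big\{\frac{\overline W}{K(a_1,\mu)},\frac{2\log_2N}{a_1-\mu}\Big\},\qquad
m_0\ge\max\Big\{\frac{\overline W}{K(a_0,\nu)},\frac{\log_2N}{\nu-a_0}\Big\}.\tag{14}$$

Then the expected number of $(\mu,\nu)$-deceptive patterns is at most $\varepsilon$. In particular, $E_D\le\varepsilon$ if $\nu\le\kappa\mu$.

**Proof:** Set $\lambda=N-5$, $L=\Lambda=\lambda+2$, $s=2\log_2L$, $t=\log_2\lambda$ and $\delta=e^{-\overline W}$.

By (5) and (14), the derivative of $m_1K(a_1,c)$ with respect to $\ln c$ is at most $-s$ for $c\le\mu$. The derivative of $m_0K(a_0,c)$ with respect to $\ln c$ is at least $t$ for $c\ge\nu$. Theorem 1 and (14) thus give

$$b_+(m_1,a_1,c)\le\delta(c/\mu)^s\quad(c\le\mu),\qquad b_-(m_0,a_0,c)\le\delta(\nu/c)^t\quad(c\ge\nu).$$

Without the factor $\delta$, both inequalities hold for every $c$, since $b_\pm\le1$. By (2), a pattern with $P_1(r)\le\mu$ or $P_0(r)\ge\nu$ therefore contributes to (1) at most

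$$\delta\Big(\frac{P_1(r)}\mu\Big)^s\Big(\frac\nu{P_0(r)}\Big)^t\le\delta\,\mu^{-s}\Big(\frac\nu\kappa\Big)^t\lambda^{|r|-d}P_1(r)^s.$$

Since $\lambda\le L^2/\lambda\le N$, we have

$$\mu^{-s}(\nu/\kappa)^t=(L^2/\lambda)^{\log_2(1/\mu)}\,\lambda^{\log_2(\nu/(\kappa\mu))}\le N^{\bar h}.$$

By Theorem 3, the total contribution is at most $\delta N^{\bar h}e^{2(n+d)/\lambda}\le\delta(eN)^{\bar h}=\varepsilon$.

Finally, (2) implies $P_0(r)\ge\kappa P_1(r)$. If $\nu\le\kappa\mu$, then every pattern has $P_1(r)\le\mu$ or $P_0(r)\ge\nu$. □

**Corollary 1:** Let $4\le h\le n/C_0$ and $a_0\le\kappa a_1/2$. Then the sizes in (4) suffice for $E^*\le\varepsilon$. If $d\le n/2$, the bound on $m_0$ is optimal up to an absolute constant factor. If also $a_0\ge\kappa a_1/4$, so is the bound on $m_1$.

**Proof:** Take $\mu=3a_1/4$ and $\nu=\kappa\mu$ in Theorem 5. Then $\overline W=O(W)$ and $\log_2N=O(W)$. By (5), $K(a_1,\mu)\ge a_1/32$ and $K(a_0,\nu)\ge\kappa a_1/24$. Optimality follows from Theorem 2. □

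### 4.3 The Exact Exponent of $E^*$ and the Threshold

We now combine the two estimates of Sect. 4.1. Theorem 3 disposes of the patterns whose probability is small or whose level is far from $d$, and Theorem 4 counts the others. Let $\Phi$ be the supremum of $\Psi(k,i,j)$ in (8) over all integers $k\ge1$ and $i,j\ge0$.

**Theorem 6:** Fix $C\ge1$ and $\eta\in(0,1]$. Let $n\to\infty$, and let all other parameters vary arbitrarily subject to

$$d\le n/2,\qquad a_0\le C\kappa,\qquad m_1\le C\ln n,\qquad C^{-1}\ln n\le\kappa m_0\le C\ln n.$$

(i) If $a_1m_1\ge\log_2\big(n^{1+\eta}(d+1)\big)$, then

$$\ln E^*=\Phi+o(\ln n),$$

and the same formula holds for $\ln E_{D^*}$.

(ii) If $a_1m_1\le\log_2\big(n^{1-\eta}(d+1)\big)$, then $E_{D^*}$, and hence $E^*$, grows faster than every power of $n$.

**Proof:** We first prove (i). Below, $n$ is large, and the constants $C_1$, $C_2$ and $T$ depend only on $C$ and $\eta$.

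*Step 1: a tail estimate.* For $k\ge1$, write $v=d-k$. For real $u\ge\max\{0,-v\}$, put

$$F(k,u)=m_1I_+(a_1,2^{-u})+m_0I_-(a_0,\kappa2^v).$$

Given a domain $D$ satisfying Assumption 1, let $u_r=-\log_2P_1(r)$. Theorem 1 and (2) give

$$E_D\le\sum_{r:\,P_1(r)>0}e^{-F(|r|,u_r)}.\tag{15}$$

Set $\lambda=6(d+1)$, $L=\lambda+2$, $\Lambda=6n+8$ and $s=\log_2(L\Lambda)$. Then $a_1m_1\ge s+(\eta/2)\log_2n$, so (6) yields

$$e^{-m_1I_+(a_1,2^{-u})}\le n^{C-\eta u/2}\,2^{-su}.$$

If $v\le0$, then $|v|\le u$ and $\lambda^{-v}\ge1$. If $v>0$, then (7) gives

$$m_0I_-(a_0,\kappa2^v)\ge(2^{v-1}/C-C^2)\ln n\ge(3v-C_1)\ln n,$$

and $n^{-3v}\le n^{-v}\lambda^{-v}$. In both cases,

$$e^{-F(k,u)}\le n^{C_2-\eta(u+|v|)/4}\,\lambda^{-v}2^{-su}.\tag{16}$$

Fix $T\ge1$ such that $C_2-\eta T/4\le-3C-1$.

*Step 2: the lower bound.* Given $(k,i,j)$, let $u=\max\{j,i-v\}$, so that $\pi(k,i,j)=2^{-u}$. Then

$$(d+1)^in^j\le\lambda^{u+v}\Lambda^u\le\lambda^v2^{su}.$$

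By (16), $\Psi(k,i,j)\le-(3C+1)\ln n$ whenever $u+|v|>T$. On the other hand, (6) and (7) give

$$\Phi\ge\Psi(g+1,0,0)\ge-m_1\ln2-2\kappa m_0\ge-3C\ln n.$$

Thus $\Phi$ is attained at a triple with $u+|v|\le T$, for which $i$, $j$ and $|k-d|$ are at most $T$. Lemma 2 gives $\ln E_{D^*}\ge\Phi-O(\ln\ln n)$.

*Step 3: the upper bound.* By (16) and Theorem 3, the patterns with $u_r+\big|d-|r|\big|>T$ contribute to (15) at most

$$n^{-3C-1}\sum_r\lambda^{|r|-d}P_1(r)^s\le2n^{-3C-1}\le e^\Phi.$$

The remaining patterns have $\big|d-|r|\big|\le T$ and $P_1(r)\ge2^{-T}$. Fix $0<\gamma\le2^{-T-2}$. Partition these patterns into classes, each with a common level $k$ and with $P_1(r)\in[c,c+\gamma]$ for some $c\ge2^{-T}$. The number of classes is bounded in terms of $T$ and $\gamma$.

Apply Theorem 4 to a nonempty class, obtaining $i$ and $j$. Write $\pi=\pi(k,i,j)$. Then $\pi\ge2^{-T-1}$, and $P_1(r)\le\pi+2\gamma$ throughout the class. The slope bound following (5) gives

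$$I_+(a_1,P_1(r))\ge I_+(a_1,\pi)-2^{T+2}\gamma.$$

The class therefore contributes at most $C(T,\gamma)\exp\big(\Psi(k,i,j)+2^{T+2}\gamma m_1\big)$.

Consequently, the logarithm of the sum in (15) is at most $\Phi+2^{T+2}C\gamma\ln n+O_{T,\gamma}(1)$, uniformly in $D$. Since $\gamma$ can be arbitrarily small, (i) follows.

For (ii), let $J$ be any fixed positive integer. As $\pi(g+1,J,J)\ge2^{-J-1}$, (6) and (7) give

$$\Psi(g+1,J,J)\ge J\ln\big(n(d+1)\big)-(J+1)a_1m_1\ln2-2\kappa m_0\ge(J\eta-3C)\ln n.$$

Lemma 2 completes the proof, because $J$ is arbitrary. □

We apply Theorem 6 to bounded densities and a fixed ratio of true to false examples. Fix $\alpha=2^np\ge1$, $\beta=2^nq\in(0,1]$, $a_1$, $a_0$ and $\rho\in(0,1)$. For $m>0$, let $m_1=\lceil\rho m\rceil$ and $m_0=\lceil(1-\rho)m\rceil$. Define

$$\Delta(k,j)=\rho\,I_+\big(a_1,\min\{2^{-j},\alpha2^{-k}\}\big)+(1-\rho)\,I_-\big(a_0,\beta2^{-k}\big).$$

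**Corollary 2:** Suppose that no integer $k\ge1$ satisfies

$$\alpha2^{-k}\ge a_1\quad\text{and}\quad\beta2^{-k}\le a_0.\tag{17}$$

Then

$$C^*=\sup_{k\ge1,\ j\ge0}\frac j{\Delta(k,j)}$$

is positive and finite. For every fixed $\eta>0$, as $n\to\infty$,

$$E^*\to0\ \text{ if } m\ge(C^*+\eta)\ln n,\qquad E^*\to\infty\ \text{ if } m\le(C^*-\eta)\ln n.$$

If some $k$ satisfies (17), then $\liminf_{m\to\infty}E^*\ge1/4$ for every sufficiently large $n$.

**Proof:** Suppose that no $k$ satisfies (17). Then $\Delta(k,0)>0$ for each $k$, and $\Delta(k,0)\to\infty$ as $k\to\infty$. Hence $\Delta(k,j)\ge\Delta(k,0)\ge\Delta_0$ for some $\Delta_0>0$. By (6), $\Delta(k,j)\ge\rho(a_1j-1)\ln2$, so $C^*$ is finite. Letting $j\to\infty$ with $k=1$ shows that $C^*\ge1/(\rho a_1\ln2)$.

Let $m=(C^*+\eta)\ln n$. The last inequality shows that Theorem 6(i) applies, with suitable constants. By Step 2 of its proof, $\Phi$ is attained at a triple with bounded $i$. Since $d$ is fixed and $I_-$ is nondecreasing in $c$,

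$$\Phi\le O(1)+j\ln n-m\Delta(k+i,j)\le O(1)-\eta\Delta_0\ln n.$$

By Step 3, the sum in (15) tends to 0 uniformly in $D$. That sum is nonincreasing in $m_1$ and $m_0$, so the conclusion also holds for larger $m$.

Next let $0<m\le(C^*-\eta)\ln n$. Fix $k$ and $j$ with $j/\Delta(k,j)\ge C^*-\eta/2$. Then $\Psi(k,0,j)\ge(\eta/2)\Delta_0\ln n-O(1)$, and Lemma 2 gives $E^*\to\infty$.

Finally, suppose that $k$ satisfies (17). In $D^*$, the pattern $x_1=\dots=x_k=1$ has $P_1(r)=\min\{1,\alpha2^{-k}\}\ge a_1$ and $P_0(r)=\beta2^{-k}\le a_0$. By the central limit theorem, each of its two factors in (1) has lower limit at least $1/2$. □

For the random domain we have $\alpha=\beta=1$. Raising the smaller of $j$ and $k$ to the larger does not decrease $j/\Delta(k,j)$, so

$$C^*=\sup_{k\ge1}\frac k{\rho\,I_+(a_1,2^{-k})+(1-\rho)\,I_-(a_0,2^{-k})}.$$

In [7], $M_1^*+M_0^*$ denotes the size at which the expectation for the random domain first falls to 1. For fixed $a_0<a_1$, Corollary 2 shows that this size is $(C^*+o(1))\ln n$.

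We close with the numerical instance of [7], the random domain with $(n,a_1,a_0)=(13,0.10,0)$ and $\varepsilon=1$. Take $\mu=\nu=1/32$ in Theorem 5. Then $\bar h=5$, $N=16.2$, $\overline W<18.93$, $K(a_1,\mu)>0.0500$ and $K(a_0,\nu)>0.0317$. Table 1 compares the resulting sizes.

**Table 1** Data sizes at which the expected number of good patterns is at most 1.

| | $m_1$ | $m_0$ |
|---|---|---|
| Theorem 6 of [7] | 6037 | 6030 |
| Theorem 5 above | 380 | 600 |
| Direct computation in [7] (class ratio of data set CRX) | 102 | 123 |

## 5. Conclusion

We have determined how much data removes deceptive patterns in the worst domain allowed by the assumption of [7]. In the range of Corollary 1, the needed numbers of true and false examples are $\Theta(W/a_1)$ and $\Theta(Wp/(qa_1))$. Thus the ratio $p/q$ costs a linear factor in false examples and nothing in true examples. At the critical scale, the single domain $D^*$ maximizes the expected number of good patterns up to a factor $n^{o(1)}$, which gives the exact threshold for bounded densities.

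As in [7], our results concern the expected number of patterns. The upper bounds also bound the probability that a deceptive pattern exists. We have not determined the exact threshold for that probability, which may be smaller.
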